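\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}^{d-1}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\diag}{diag}

\title{Sharp bounds on passing sets under weak convergence without total variation convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider probability measures on $\RR^d$ with densities $f_j$ that converge weakly, at L\'evy--Prokhorov rate $\delta_j$, to a measure with density $g$, while keeping a total variation distance of at least $\varepsilon>0$ from it. Bariletto and Walker proved, under a regularity condition, that the points at some unspecified small distance from the region where $f_j$ exceeds $g$ form a set of diverging surface area. We bound this area from below, with no regularity condition, at every distance $t\in[0,\delta_j)$ for which the limiting mass of the $t$-shell around the region falls short of $\varepsilon$ by a fixed amount. This always includes $t=0$, the boundary of the region itself. The bound has the optimal order $\delta_j^{-1}(t/\delta_j+\|f_j\|_\infty^{-1/d})^{d-1}$. In particular, for $d\geq2$ the area of the boundary diverges if $\|f_j\|_\infty=o(\delta_j^{-d/(d-1)})$, and it can stay bounded at this threshold. When $g$ is continuous and $f_j\leq Lg$, we also find the best constant for the $g$-weighted area, which at $t=0$ is $d(L^{1/d}-1)/(L-1)$. Packings of balls attain it for every $\varepsilon$ below $1-1/L$ times the sphere packing density.
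\end{abstract}

\section{Introduction}\label{sec:introduction}

Total variation convergence of probability measures is strictly stronger than weak convergence. The gap matters in Bayesian asymptotics, where the theorem of \cite{schwartz1965} gives posterior consistency in the weak topology and further work is needed to reach total variation. For measures with Lebesgue densities, the gap has a geometric description. On the real line, \cite{bariletto2025} showed that it forces the densities to oscillate more and more often around the limit, and \cite{bariletto2026} found a counterpart of this fact in $\RR^d$.

Their main theorem is as follows. Let $F_j$ and $G$ have densities $f_j$ and $g$, and suppose that
\begin{enumerate}
\item[(i)] $d_{TV}(F_j,G)\geq\varepsilon>0$ for all $j\in\NN$,
\item[(ii)] $d_w(F_j,G)\to0$ as $j\to\infty$,
\end{enumerate}
where $d_{TV}$ is the total variation distance and $d_w$ the L\'evy--Prokhorov distance. Suppose also that $d_{TV}(F_j,G)$ is attained on a closed set $A_j$, which plays the role of $\{f_j>g\}$. The \emph{passing set} $P_t(f_j,g)$ consists of the points at distance $t$ from $A_j$. Then, for any vanishing sequence $\delta_j>d_w(F_j,G)$, there are levels $t_j\in(0,\delta_j)$ at which the Hausdorff measure $\HH(P_{t_j}(f_j,g))$ diverges. The proof gives a lower bound of order $1/\delta_j$, also within a fixed compact set.

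This leaves three questions open. The level $t_j$ comes from an averaging argument, so nothing is said about a level chosen in advance. Nothing is said either about the level $t=0$, that is, about the boundary at which $f_j$ actually passes $g$. Finally, the best constant in the lower bound is not identified. We treat the three questions by means of one inequality, which holds at every level (Theorem~\ref{thm:main} and its local form, Proposition~\ref{prop:local}).

Its first consequence concerns rates. Assume only (i) and (ii), and let $S_t(f_j,g)$ be the shell of points outside $A_j$ at distance less than $t$ from it. There are a compact set $K$ and $c>0$ such that, for large $j$,
\begin{equation}\label{eq:intro_rate}
\HH\bigl(P_t(f_j,g)\cap K\bigr)\geq\frac{c}{\delta_j}\left(\frac{t}{\delta_j}+\frac1{(1+\|f_j\|_\infty)^{1/d}}\right)^{d-1}
\end{equation}
for \emph{every} $t\in[0,\delta_j)$ with $G(S_t(f_j,g))\leq\varepsilon/2$ (Theorem~\ref{thm:localized}). The condition on the shell is automatic at $t=0$, and it cannot be omitted for $t>0$. The order in \eqref{eq:intro_rate} is optimal. For $d\geq2$, the boundary must therefore diverge in measure when $\|f_j\|_\infty=o(\delta_j^{-d/(d-1)})$, whereas for more concentrated densities its measure can stay bounded, and can even tend to zero. We also cover $L^q$ bounds and uniformly integrable sequences, and we recover the theorem of \cite{bariletto2026} (Corollary~\ref{cor:rates}).

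The second consequence concerns constants. If $g$ is continuous and $f_j\leq Lg$ for some $L\in(1,\infty)$, then (i) and (ii) imply
\begin{equation}\label{eq:intro_constant}
\liminf_{j\to\infty}\;d_w(F_j,G)\int_{P_0(f_j,g)}g\,d\HH\;\geq\;\frac{d\,(L^{1/d}-1)}{L-1}\,\varepsilon,
\end{equation}
and there is a similar explicit bound at positive levels (Theorem~\ref{thm:sequence}). These constants cannot be increased. For every continuous $g$, they are attained whenever $\varepsilon<(1-1/L)\Delta_d$, where $\Delta_d$ is the sphere packing density of $\RR^d$ (Proposition~\ref{prop:balls}). For larger $\varepsilon$ the bounds remain valid, but we do not determine whether they are attained. We further give a version of \eqref{eq:intro_constant} that needs no bound on $f_j$ (Theorem~\ref{thm:divergence}), and we improve the known uncertainty principle for the Wasserstein distance on convex sets, for functions whose positive part is much taller than their negative part (Corollary~\ref{cor:wasserstein}).

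The argument of \cite{bariletto2026} uses the fact that the excess mass of $F_j$ on $A_j$ has to fit into a shell of width $\delta_j$. We follow this mass on its way there. If it travels along an optimal transport map, then the volume it occupies must grow at least as fast as that of a dilating ball, and the growth has to be supplied by a flux through each passing set in turn.

Section~\ref{sec:notation} lists the notation and the standard results that we use. Section~\ref{sec:levels} reviews related work and defines passing sets at all levels. The main results are proved in Section~\ref{sec:main}, the examples that establish their sharpness are in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:notation}

\subsection{Basic notation}

Lebesgue measure on $\RR^d$ is $\lambda_d$, the closed ball with centre $x$ and radius $r$ is $B(x,r)$, and $r_+:=\max\{r,0\}$. The probability measures $F,G,F_j$ always have Borel densities $f,g,f_j$, and inequalities between densities are meant almost everywhere. For a set $A$ we put $d_A(x):=\inf_{y\in A}|x-y|$, and
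\begin{equation*}
A^t:=\{x\in\RR^d:d_A(x)<t\}\quad\text{for }t>0,\qquad A^0:=A.
\end{equation*}
The image of a measure $\mu$ under a map $T$ is $T_\#\mu$. For an integrable function $u\geq0$, we write $\diag(u)$ for the image of $u\lambda_d$ under $x\mapsto(x,x)$. We use the convention $0^0=1$.

\subsection{Probability metrics}

The total variation distance is $d_{TV}(F,G):=\sup_A|F(A)-G(A)|=\int(f-g)_+\,dx$. The L\'evy--Prokhorov distance $d_w(F,G)$ is the infimum of the $\delta>0$ such that $F(A)\leq G(A^\delta)+\delta$ and $G(A)\leq F(A^\delta)+\delta$ for all Borel sets $A$. It metrizes weak convergence. By Strassen's theorem \citep[Section 11.6]{dudley2002}, $d_w(F,G)\leq\delta$ holds if and only if $F$ and $G$ have a coupling $\gamma$ with
\begin{equation}\label{eq:strassen}
\gamma\{(x,y):|x-y|>\delta\}\leq\delta.
\end{equation}
For $p\in[1,\infty]$, the Wasserstein distance $W_p(F,G)$ is the infimum, over couplings $\gamma$, of the $L^p(\gamma)$ norm of $|x-y|$.

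\subsection{Hausdorff measure and perimeter}

We normalize $\HH$ so that it agrees with Lebesgue measure on hyperplanes. It thus differs by a dimensional factor from the measure used by \cite{bariletto2026}. The \emph{essential boundary} $\partial^eE$ of a Borel set $E$ is the set of points at which $E$ has neither Lebesgue density $0$ nor Lebesgue density $1$. It is contained in the topological boundary. For an open set $D$, the perimeter $\Per(E;D)$ is the total variation in $D$ of the distributional gradient of $1_E$. The theorems of De Giorgi and Federer \citep[4.5.6 and 4.5.11]{federer1969} give
\begin{equation}\label{eq:federer}
\Per(E;D)=\HH(\partial^eE\cap D),
\end{equation}
where both sides may be infinite.

\subsection{Area and coarea formulas}

Let $A$ be non-empty and closed. Then $|\nabla d_A|=1$ almost everywhere outside $A$, and the coarea formula \citep[3.2.11]{federer1969} gives, for Borel $K$ and $r>0$,
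\begin{equation}\label{eq:coarea}
\lambda_d\bigl((A^r\setminus A)\cap K\bigr)=\int_0^r\HH(\{d_A=t\}\cap K)\,dt.
\end{equation}
Next, let $\Omega_0$ be a Borel subset of full measure of an open set, and let $T:\Omega_0\to\RR^d$ be differentiable, relative to $\Omega_0$, at each point of $\Omega_0$. The area formula \citep[3.1.8 and 3.2.5]{federer1969} states that, for Borel $B\subseteq\Omega_0$ and Borel $\phi\geq0$,
\begin{equation}\label{eq:area}
\int_B\phi(T(x))\,|\det\nabla T(x)|\,dx=\int\phi(y)\,\#\{x\in B:T(x)=y\}\,dy.
\end{equation}

\subsection{Optimal transport}

Let $\mu$ and $\nu$ be finite measures of equal mass on a compact set $X\subset\RR^d$, and let $H:\RR^d\to\RR$ be continuous. By \emph{Kantorovich duality} \citep[Theorem 5.10]{villani2009}, there are a coupling that minimizes the integral of $H(y-x)$ and a continuous function $\Psi$ on $X$ with the following property: for almost every pair $(x,y)$ under this coupling, $y$ maximizes $\Psi(\cdot)-H(\cdot-x)$ over $X$.

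We also use \emph{Alexandrov's theorem} \citep[Theorem 14.25]{villani2009}. At almost every point $x$ of an open convex set, a convex function $\Phi$ has a second-order Taylor expansion, with a symmetric matrix $\nabla^2\Phi(x)$, and
$\nabla\Phi(z)=\nabla\Phi(x)+\nabla^2\Phi(x)(z-x)+o(|z-x|)$
as $z\to x$ through points of differentiability.

\section{From one level to every level}\label{sec:levels}

Two lines of research bear on the size of passing sets. One concerns positive levels, and the other the level zero.

\subsection{Earlier bounds}

At positive levels, the closest work is that of \cite{bariletto2026}, described above. Its revised version adds a partial converse and leaves the main theorem unchanged. The surface area of parallel sets is also a classical subject. For a compact set $A$, an inequality of \cite{kneser1951} implies that $t^{1-d}\HH(\partial A^t)$ is non-increasing outside a countable set of levels; see \cite{stacho1976} and \cite{rataj2010}. The limiting case $L=\infty$ of our constant, in which no bound on $f$ is used, can be read off from this monotonicity. When $d\geq2$, that case gives no information at $t=0$.

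At level zero, the relevant results are the uncertainty principles of \cite{steinerberger2020}, \cite{sagiv2020} and \cite{carroll2020}. The optimal exponent is due to \cite{cavalletti2021}, whose theorem gives, for a continuous function $h$ with zero mean on a bounded convex domain $D$,
\begin{equation}\label{eq:CF}
W_1(h_+,h_-)\,\Per(\{h>0\};D)\geq\frac{\|h\|_1^2}{8\|h\|_\infty}.
\end{equation}
Here $h_\pm$ are the positive and negative parts of $h$, viewed as measures. \cite{deponti2022} proved such an estimate on infinite-dimensional spaces. In dimension one, \cite{du2023} found the best constants and \cite{jiang2026} the optimal exponents for other norms. For continuous and uniformly bounded densities on $D$, the choice $h=f_j-g$ in \eqref{eq:CF} already gives the order $1/d_w(F_j,G)$ at level zero. It gives neither the constant in \eqref{eq:intro_constant} nor the power $\|f_j\|_\infty^{-(d-1)/d}$ in \eqref{eq:intro_rate}, in place of which it yields $\|f_j\|_\infty^{-1}$. For two-valued densities of small volume fraction compared with a constant density in $W_2$, the scaling behind the better power appears, with unspecified constants, in the interpolation inequalities of \cite{choksi2008} and \cite{cinti2016}.

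\subsection{Passing sets and their shells}

We drop the requirement that the total variation distance be attained on a closed set.

\begin{definition}\label{def:passing}
A \emph{TV-set} for $(F,G)$ is a Borel set $A$ with $F(A)-G(A)=d_{TV}(F,G)$. Given such a set, the \emph{passing sets} are
\begin{equation*}
P_0(f,g):=\partial^eA,\qquad P_t(f,g):=\{x\in\RR^d:d_A(x)=t\}\quad\text{for }t>0,
\end{equation*}
and the \emph{shells} are $S_t(f,g):=A^t\setminus A$ for $t\geq0$.
\end{definition}

A Borel set $A$ is a TV-set exactly when $f\geq g$ on $A$ and $f\leq g$ outside $A$, so that $\{f>g\}$ is always one. Unless we say otherwise, every statement holds for an arbitrary choice of TV-set, and we write $P_t$ and $S_t$ when the pair is clear. Note that $S_0$ is empty and that
\begin{equation}\label{eq:inclusion}
\partial^e(A^t)\subseteq P_t\qquad\text{for all }t\geq0.
\end{equation}
If $f-g$ is continuous, then $P_0\subseteq\{f=g\}$, so lower bounds for $P_0$ apply to that set as well.

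The following function will turn out to be the best constant.

\begin{definition}\label{def:kappa}
For $L\in(1,\infty]$ and $s\in[0,1)$, let $\ell:=L^{-1/d}$, $\rho:=\ell+s(1-\ell)$, and
\begin{equation*}
\kappa_L(s):=\frac{d\,(1-\ell)\,\rho^{d-1}}{1-\rho^d}.
\end{equation*}
\end{definition}

To interpret it, place mass with density $L$ on a ball of radius $\ell$, and dilate the ball at constant speed until, at time $1$, its radius and its density both equal $1$. Then $\rho$ is the radius at time $s$. The function $\kappa_L(s)$ is continuous in $(\ell,s)\in[0,1)^2$. Since $1-\rho^d\leq d(1-\rho)\leq d(1-\ell)$, it satisfies
\begin{equation}\label{eq:kappa}
\kappa_L(s)\geq\max\{s,L^{-1/d}\}^{d-1}.
\end{equation}
For finite $L$, we have $\kappa_L(0)=d(L^{1/d}-1)/(L-1)$.

\section{Main results}\label{sec:main}

We state the main inequality first for a single pair of densities.

\begin{theorem}\label{thm:main}
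Let $M\in(0,\infty)$ and $L\in(1,\infty]$, and let $f$ and $g$ be probability densities on $\RR^d$ with $g\leq M$ and $f-g\leq(L-1)M$. If $d_w(F,G)\leq\delta$, then for every $t\in[0,\delta)$,
\begin{equation*}
\HH\bigl(P_t(f,g)\bigr)\geq\frac{\kappa_L(t/\delta)}{M\delta}\,\Bigl(d_{TV}(F,G)-\delta-M\lambda_d\bigl(S_t(f,g)\bigr)\Bigr)_+.
\end{equation*}
\end{theorem}

Along a weakly convergent sequence, the bound $M$ can be replaced by the local value of $g$, and $g$ can be arbitrary.

\begin{theorem}\label{thm:sequence}
Let $g,f_1,f_2,\dots$ be probability densities on $\RR^d$, and let $\delta_j>0$ satisfy $d_w(F_j,G)\leq\delta_j\to0$. Let $L\in(1,\infty]$ and, if $L<\infty$, assume that $f_j\leq Lg$ for all $j$. Let $\psi:\RR^d\to[0,\infty]$ be lower semicontinuous with $\psi\geq g$ almost everywhere. Then, for every sequence $t_j\in[0,\delta_j)$ with $t_j/\delta_j\to s\in[0,1)$,
\begin{equation*}
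\liminf_{j\to\infty}\;\delta_j\int_{P_{t_j}(f_j,g)}\psi\,d\HH\geq\kappa_L(s)\,\liminf_{j\to\infty}\Bigl(d_{TV}(F_j,G)-G\bigl(S_{t_j}(f_j,g)\bigr)\Bigr).
\end{equation*}
\end{theorem}

One may take $\psi=g$ if $g$ is continuous, which gives \eqref{eq:intro_constant}, and $\psi=\|g\|_\infty$ if $g$ is bounded. Proposition~\ref{prop:balls} will show that $\kappa_L$ cannot be increased in either theorem.

The proofs rest on three lemmas. In them, $D\subset\RR^d$ is a fixed non-empty bounded open convex set. A \emph{$\delta$-plan} is a finite measure on $\{(x,y)\in\overline D\times\overline D:|x-y|\leq\delta\}$ whose second marginal is at most $\lambda_d$. A non-negative $u\in L^1(D)$ is \emph{$\delta$-spreadable} if $u\lambda_d$ is the first marginal of a $\delta$-plan. In words, the density $u$ can be brought down to at most $1$ by moving mass no farther than $\delta$.

The first lemma is a form of the Jacobian inequality behind the displacement convexity of \cite{mccann1997}; for non-quadratic costs, see \cite{gangbo1996} and Chapters 6 and 9 of \cite{ambrosio2008}. We prove it because we need uniform control of the displacement.

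\begin{lemma}\label{lem:jacobian}
Let $u$ be $\delta$-spreadable, $\delta'>\delta$ and $\zeta>0$. There are a Borel set $\Omega\subseteq D$ and a Borel map $T:\Omega\to\overline D$ such that
\begin{equation*}
|T(x)-x|\leq\delta'\ \text{ on }\Omega,\qquad\int_{D\setminus\Omega}u\,dx\leq\zeta,\qquad T_\#(u1_\Omega\lambda_d)\leq\lambda_d.
\end{equation*}
Moreover, for all $s\in(0,1)$ and Borel $\phi\geq0$, the map $T_s(x):=(1-s)x+sT(x)$ satisfies
\begin{equation}\label{eq:jacobian}
\int_\Omega\phi(T_s(x))\,\bigl(1-s+s\,u(x)^{1/d}\bigr)^d\,dx\leq\int_D\phi\,dx.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu:=u\lambda_d$ and $\nu\leq\lambda_d$ be the marginals of a $\delta$-plan. Let $H(z):=\exp(n|z|^2)$, where $n\in\NN$ will be chosen below. Since $\nabla^2H\geq2nI$, the function $H$ is strictly convex and $\nabla H$ is a diffeomorphism of $\RR^d$. Take an optimal coupling of $\mu$ and $\nu$ and a function $\Psi$ from Kantorovich duality on $\overline D$, and set
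\begin{equation*}
\Phi(x):=\max_{y\in\overline D}\{\Psi(y)-H(y-x)\},\qquad x\in D.
\end{equation*}
For large $C$, the function $\Phi(x)+C|x|^2$ is a maximum of convex functions on $D$. Hence the conclusions of Alexandrov's theorem hold for $\Phi$ on a Borel set $\Omega_0\subseteq D$ of full measure.

\emph{The map.} Let $x\in\Omega_0$, and let $y$ attain the maximum. The function $z\mapsto\Phi(z)+H(y-z)$ has a minimum at $z=x$, so that
\begin{equation}\label{eq:conditions}
\nabla\Phi(x)=\nabla H(y-x),\qquad\nabla^2\Phi(x)+\nabla^2H(y-x)\geq0.
\end{equation}
Thus the maximizer is unique, and equals $T(x):=x+V(x)$, where $V:=(\nabla H)^{-1}\circ\nabla\Phi$. The optimal coupling is therefore concentrated on the graph of $T$, and $T_\#\mu=\nu$. Comparison with the given $\delta$-plan shows that $\int H(V)\,d\mu\leq\exp(n\delta^2)\mu(D)$. By Markov's inequality,
\begin{equation*}
\mu\{|V|>\delta'\}\leq\exp\bigl(n(\delta^2-\delta'^2)\bigr)\,\mu(D).
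\end{equation*}
Fix $n$ so large that this is at most $\zeta$, and let $\Omega:=\{x\in\Omega_0:|V(x)|\leq\delta'\}$. Only \eqref{eq:jacobian} remains to be proved.

\emph{The Jacobian.} The map $T$ is differentiable relative to $\Omega_0$, and $\nabla T=N^{-1}(N+\nabla^2\Phi)$ with $N:=\nabla^2H(V)$ positive definite. This matrix is similar to $N^{-1/2}(N+\nabla^2\Phi)N^{-1/2}$, so by \eqref{eq:conditions} its eigenvalues $\sigma_1,\dots,\sigma_d$ are real and non-negative. For compact $B\subseteq\Omega_0$, the area formula \eqref{eq:area} gives
\begin{equation*}
\int_Bu\,dx\leq\nu(T(B))\leq\lambda_d(T(B))\leq\int_B\det\nabla T\,dx.
\end{equation*}
Hence $\det\nabla T\geq u$ almost everywhere. By concavity of the geometric mean,
\begin{equation}\label{eq:det}
\det\nabla T_s=\prod_{i=1}^d(1-s+s\sigma_i)\geq\bigl(1-s+s\,u^{1/d}\bigr)^d\quad\text{almost everywhere}.
\end{equation}

\emph{Injectivity.} Let $x,x'\in\Omega_0$, $v:=V(x)$ and $v':=V(x')$. Adding the inequalities that express the maximality of $T(x)$ and of $T(x')$, we get
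\begin{equation*}
H(v)+H(v')\leq H(T(x')-x)+H(T(x)-x').
\end{equation*}
If $T_s(x)=T_s(x')$, then $x'-x=s(v-v')$, and the right-hand side equals $H(sv+(1-s)v')+H((1-s)v+sv')$. Strict convexity forces $v=v'$, and so $x=x'$. Thus $T_s$ is injective. It takes values in $D$ by convexity, and \eqref{eq:jacobian} follows from \eqref{eq:area} and \eqref{eq:det}.
\end{proof}

Differentiating \eqref{eq:jacobian} at $s=0$ produces a perimeter. This step is in the spirit of the transport proofs of the Sobolev and isoperimetric inequalities \citep{cordero2004,figalli2010}.

\begin{lemma}\label{lem:perimeter}
If $u$ is $\delta$-spreadable, then for every Borel set $E\subseteq D$,
\begin{equation*}
\delta\,\Per(E;D)\geq d\int_E\bigl(u^{1/d}-1\bigr)\,dx.
\end{equation*}
\end{lemma}

\begin{proof}
Mixing a plan with $\diag(1_D)$ shows that $(1-\theta)u+\theta$ is $\delta$-spreadable for $\theta\in(0,1)$. By dominated convergence as $\theta\to0$, it suffices to treat the case where $u\geq\theta>0$ on $D$.

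Let $\phi\in C^1(\RR^d)$ be non-negative, and let $\phi_r(x):=\min_{B(x,r)}\phi$. In Lemma~\ref{lem:jacobian} we have $\phi(T_s(x))\geq\phi_{s\delta'}(x)$ on $\Omega$, and $\lambda_d(D\setminus\Omega)\leq\zeta/\theta$. The function $(1-s+su^{1/d})^d$ is integrable on $D$. Letting $\zeta\to0$ and then $\delta'\to\delta$, we obtain
\begin{equation*}
\int_D\phi_{s\delta}\,\bigl(1-s+s\,u^{1/d}\bigr)^d\,dx\leq\int_D\phi\,dx.
\end{equation*}
By Bernoulli's inequality, $(1-s+su^{1/d})^d\geq1+sd\,(u^{1/d}-1)$. Moreover, $(\phi-\phi_{s\delta})/s\to\delta|\nabla\phi|$ boundedly on $D$ as $s\to0$. Therefore
\begin{equation}\label{eq:smooth}
d\int_D\phi\,\bigl(u^{1/d}-1\bigr)\,dx\leq\delta\int_D|\nabla\phi|\,dx.
\end{equation}

Translate so that $0\in D$. For $c\in(0,1)$, the set $c\overline D$ is a compact subset of $D$. Let $\omega_r$ be a standard mollifier whose radius $r$ is smaller than the distance from $c\overline D$ to $D^c$, and take $\phi(x):=(1_E*\omega_r)(cx)$. Then $0\leq\phi\leq1$ and
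\begin{equation*}
\int_D|\nabla\phi|\,dx=c^{1-d}\int_{cD}|\nabla(1_E*\omega_r)|\,dx\leq c^{1-d}\Per(E;D).
\end{equation*}
As $r\to0$ and then $c\to1$, we have $\phi\to1_E$ in $L^1(D)$, and \eqref{eq:smooth} gives the claim.
\end{proof}

The integrand in Lemma~\ref{lem:perimeter} is negative where $u<1$, and a small deficit there could cancel the contribution of a tall peak. The next lemma removes this difficulty by rerouting the plan until no deficit is left.

\begin{lemma}\label{lem:filling}
Let $E\subseteq D$ be a Borel set and $L\in(1,\infty)$. If $u$ is $\delta$-spreadable and $u\leq L1_E$, then
\begin{equation*}
\delta\,\Per(E;D)\geq\kappa_L(0)\left(\int_Du\,dx-\lambda_d(E)\right).
\end{equation*}
\end{lemma}

\begin{proof}
Consider the $\delta$-plans whose first marginal is at most $L1_E\lambda_d$ and whose mass is at least $\int_Du\,dx$. They live on a fixed compact set, have bounded mass, and are described by non-strict inequalities between integrals of continuous functions. They therefore form a non-empty weakly compact class. Let $\pi$ minimize $\int(|x-y|-1)\,d\pi$ in this class, and let $\tilde u$ and $v$ be the densities of its marginals. We claim that $\tilde u\geq1$ almost everywhere on $E$.

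Let $\theta:=(1-\tilde u)_+1_E$ and $\pi':=(1-\theta(y))\pi+\diag(\theta)$. The first marginal of $\pi'$ has density at most $\tilde u+\theta\leq L1_E$, and the second has density $(1-\theta)v+\theta\leq1$. The mass of $\pi'$ exceeds that of $\pi$ by $\int\theta(1-v)\,dx\geq0$. Hence $\pi'$ belongs to the class. Passing from $\pi$ to $\pi'$ lowers the objective by
\begin{equation*}
\int\theta(y)\,|x-y|\,d\pi+\int\theta\,(1-v)\,dx,
\end{equation*}
so both of these terms vanish. Let $Y:=\{\theta>0\}$. Then $v=1$ almost everywhere on $Y$, and $x=y$ for $\pi$-almost every pair with $y\in Y$. It follows that
\begin{equation*}
\int_Y\tilde u\,dx=\pi(Y\times\overline D)\geq\pi(\overline D\times Y)=\lambda_d(Y).
\end{equation*}
Since $\tilde u<1$ on $Y$, the set $Y$ is null, which proves the claim.

By concavity, $d(r^{1/d}-1)\geq\kappa_L(0)(r-1)$ for $r\in[1,L]$. Applying Lemma~\ref{lem:perimeter} to $\tilde u$, and using $\int_E\tilde u\,dx\geq\int_Du\,dx$, finishes the proof.
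\end{proof}

The lemmas yield a local form of Theorem~\ref{thm:main}, in which nothing is assumed about the densities.

\begin{proposition}\label{prop:local}
Let $\gamma$ be a coupling of $F$ and $G$, let $D$ be a non-empty bounded open convex set, and let $\delta,M>0$. Set $Z:=\{(x,y)\in D\times D:|x-y|\leq\delta\}$ and
\begin{equation*}
\eta(D,M):=\gamma\bigl((D\times\RR^d)\setminus Z\bigr)+\int_D(g-M)_+\,dx.
\end{equation*}
Then, for all $L\in(1,\infty]$ and $t\in[0,\delta)$,
\begin{multline}\label{eq:local}
\delta M\,\HH(P_t\cap D)\geq\kappa_L(t/\delta)\biggl(\int_D\min\{(f-g)_+,(L-1)M\}\,dx\\
-M\lambda_d(S_t\cap D)-\eta(D,M)\biggr).
\end{multline}
Moreover,
\begin{multline}\label{eq:local_zero}
\delta M\,\HH(P_0\cap D)\geq d\int_D\Bigl(M^{1-1/d}\bigl(M+(f-g)_+\bigr)^{1/d}-M\Bigr)\,dx\\
-d\,\bigl(M\lambda_d(D)\bigr)^{1-1/d}\,\eta(D,M)^{1/d}.
\end{multline}
\end{proposition}

\begin{proof}
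Let $A$ be the TV-set, and write $A':=A\cap D$, $\eta:=\eta(D,M)$, and
\begin{equation*}
\bar g:=\min\{g,M\},\qquad e:=\min\{(f-g)_+,(L-1)M\},\qquad w:=(1+e/M)1_{A'}.
\end{equation*}
Almost everywhere, $\bar g+e\leq f$ on $A$ and $e=0$ outside $A$.

\emph{A spreadable density.} Let $\alpha:=1_{A'}(\bar g+e)/f$ and $\beta:=\bar g/g$, where a quotient with zero denominator is read as $1$. Both functions take values in $[0,1]$ almost everywhere. Define
\begin{equation*}
\pi:=\frac1M\Bigl(\alpha(x)\beta(y)1_Z(x,y)\,\gamma+\diag\bigl((M-\bar g)1_{A'}\bigr)\Bigr).
\end{equation*}
Its second marginal has density at most $(\bar g+M-\bar g)/M=1$, so $\pi$ is a $\delta$-plan. Its first marginal has a density $u\leq w$. Integrating the inequality
\begin{equation*}
\alpha(x)\beta(y)1_Z(x,y)\geq\alpha(x)-1_{(D\times\RR^d)\setminus Z}(x,y)-1_D(y)\bigl(1-\beta(y)\bigr)
\end{equation*}
against $\gamma$ shows that
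\begin{equation}\label{eq:loss}
\int_D(w-u)\,dx\leq\eta/M.
\end{equation}

\emph{Proof of \eqref{eq:local_zero}.} Take $L=\infty$, and apply Lemma~\ref{lem:perimeter} with $E=A'$. We have $u^{1/d}\geq w^{1/d}-(w-u)^{1/d}$, and H\"older's inequality and \eqref{eq:loss} give $\int_D(w-u)^{1/d}\,dx\leq\lambda_d(D)^{1-1/d}(\eta/M)^{1/d}$. Multiplying by $M$ and using \eqref{eq:federer}, we obtain \eqref{eq:local_zero}.

\emph{Proof of \eqref{eq:local}.} The case $L=\infty$ follows by letting $L\to\infty$, so assume $L<\infty$. Then $u\leq L1_{A'}$. Let $E:=A^t\cap D$. By \eqref{eq:federer} and \eqref{eq:inclusion}, $\Per(E;D)\leq\HH(P_t\cap D)$, while \eqref{eq:loss} gives
\begin{equation*}
M\left(\int_Du\,dx-\lambda_d(E)\right)\geq\int_De\,dx-M\lambda_d(S_t\cap D)-\eta.
\end{equation*}
It is therefore enough to prove that
\begin{equation}\label{eq:goal}
\delta\,\Per(E;D)\geq\kappa_L(t/\delta)\left(\int_Du\,dx-\lambda_d(E)\right).
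\end{equation}
For $t=0$, this is Lemma~\ref{lem:filling}.

For $t>0$, we move the mass part of the way before applying that lemma. Take $\delta'>\delta$, $\zeta>0$ and $s\in(0,t/\delta')$, let $\Omega$ and $T$ be given by Lemma~\ref{lem:jacobian}, and let $\ell$ and $\rho$ be as in Definition~\ref{def:kappa}. Since $\ell u^{1/d}\leq1$,
\begin{equation*}
\rho\,u^{1/d}=(1-s)\,\ell u^{1/d}+s\,u^{1/d}\leq1-s+s\,u^{1/d}.
\end{equation*}
By \eqref{eq:jacobian}, the measure $(T_s)_\#(u1_\Omega\lambda_d)$ then has a density $u_s\leq\rho^{-d}$. This density vanishes outside $E$, because $|T_s(x)-x|\leq s\delta'<t$, and its integral is at least $\int_Du\,dx-\zeta$. The plan $(T_s,T)_\#(u1_\Omega\lambda_d)$ shows that $u_s$ is $(1-s)\delta'$-spreadable. Finally, $1-\rho=(1-s)(1-\ell)$, so that
\begin{equation*}
\kappa_{\rho^{-d}}(0)=\frac{d\,(1-\rho)\,\rho^{d-1}}{1-\rho^d}=(1-s)\,\kappa_L(s).
\end{equation*}
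Applying Lemma~\ref{lem:filling} to $u_s$ and dividing by $1-s$, we get
\begin{equation*}
\delta'\,\Per(E;D)\geq\kappa_L(s)\left(\int_Du\,dx-\zeta-\lambda_d(E)\right).
\end{equation*}
Letting $\zeta\to0$, $s\to t/\delta'$ and $\delta'\to\delta$ yields \eqref{eq:goal}.
\end{proof}

The first theorem follows at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\lambda_d(S_t)<\infty$. Let $\gamma$ satisfy \eqref{eq:strassen}, and let $D$ be an open ball centred at the origin. Then $\eta(D,M)\leq\delta+G(D^c)$, and the minimum in \eqref{eq:local} equals $(f-g)_+$. Now let the radius of $D$ tend to infinity.
\end{proof}

For the second theorem, we apply Proposition~\ref{prop:local} on small cubes, on most of which $g$ is nearly constant.

\begin{lemma}\label{lem:grid}
Let $g$ and $\psi$ be as in Theorem~\ref{thm:sequence}, and let $\zeta\in(0,1)$. There are finitely many disjoint open cubes $Q_i$, with union $U$, and positive numbers $M_i$ and $\delta_0$, all depending only on $g$, $\psi$ and $\zeta$, with the following properties. The function $m:=\sum_iM_i1_{Q_i}$ satisfies $m\leq\psi$ everywhere and $\|m-g\|_1\leq\zeta$. If $0<\delta\leq\delta_0$ and $\gamma$ is a coupling of $F$ and $G$ that satisfies \eqref{eq:strassen}, then
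\begin{equation}\label{eq:grid_loss}
F(U^c)+\sum_i\eta(Q_i,M_i)\leq3\zeta,
\end{equation}
and, for all $L\in(1,\infty]$ and $t\in[0,\delta)$,
\begin{multline}\label{eq:grid}
\delta\int_{P_t}m\,d\HH\geq\kappa_L(t/\delta)\biggl(d_{TV}(F,G)-G(S_t)\\
-\int_U\bigl(f-g-(L-1)m\bigr)_+\,dx-4\zeta\biggr).
\end{multline}
\end{lemma}

\begin{proof}
On each open dyadic cube of side $2^{-n}$, let $g_n$ be the average of $g$ and $\psi_n$ the infimum of $\psi$. Then $g_n\to g$ in $L^1$, and $\psi_n\to\psi$ almost everywhere by lower semicontinuity. Since
\begin{equation*}
|\min\{g_n,\psi_n\}-g|\leq|g_n-g|+(g-\psi_n)_+,
\end{equation*}
dominated convergence shows that $\min\{g_n,\psi_n\}\to g$ in $L^1$. We obtain $m$ by taking $n$ large and restricting this function to a sufficiently large finite family of cubes on which it is positive. In particular, $G(U^c)\leq\zeta$.

If $d_{U^c}(y)>\delta$ and $|x-y|\leq\delta$, then $x$ and $y$ lie in the same cube $Q_i$. The events whose $\gamma$-measures appear on the left-hand side of \eqref{eq:grid_loss} are disjoint, and none of them contains such a pair. That side is therefore at most
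\begin{equation*}
\delta+G\{d_{U^c}\leq\delta\}+\|m-g\|_1.
\end{equation*}
As $U^c$ is closed, the sum of the first two terms decreases to $G(U^c)$ as $\delta\to0$. This gives \eqref{eq:grid_loss} for a suitable $\delta_0$.

To get \eqref{eq:grid}, we add the inequalities \eqref{eq:local} for the pairs $(Q_i,M_i)$. We then use \eqref{eq:grid_loss}, the bound $\int_{S_t}m\,dx\leq G(S_t)+\zeta$, and
\begin{multline*}
\int_U\min\{(f-g)_+,(L-1)m\}\,dx\\
\geq d_{TV}(F,G)-F(U^c)-\int_U\bigl(f-g-(L-1)m\bigr)_+\,dx.
\end{multline*}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sequence}]
Fix $\zeta\in(0,1)$. For large $j$, inequality \eqref{eq:grid} applies to $f_j$, $\delta_j$ and $t_j$. The integral over $U$ vanishes if $L=\infty$. If $L<\infty$, it is at most $(L-1)\int(g-m)_+\,dx\leq(L-1)\zeta$, because $f_j-g\leq(L-1)g$. Since $m\leq\psi$ and $\kappa_L(t_j/\delta_j)\to\kappa_L(s)$, the result follows by letting $j\to\infty$ and then $\zeta\to0$.
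\end{proof}

\subsection{Localization to a compact set and optimal rates}\label{subsec:compact}

The cubes of Lemma~\ref{lem:grid} do not depend on $f$, $t$ or $L$. We can thus confine the passing sets to a fixed compact set, and let the height of the densities grow along the sequence. Neither density needs to be bounded in the next result.

\begin{theorem}\label{thm:localized}
Let $g$ be a probability density on $\RR^d$ and let $\varepsilon\in(0,1]$. There are a compact set $K$ and constants $c,\delta_0>0$, depending only on $g$ and $\varepsilon$, with the following property. Let $f$ be a probability density with $d_w(F,G)\leq\delta\leq\delta_0$, and let $t\in[0,\delta)$ and $\Lambda\in[1,\infty]$ satisfy
\begin{equation}\label{eq:shell}
d_{TV}(F,G)-G\bigl(S_t(f,g)\bigr)-\int(f-\Lambda)_+\,dx\geq\varepsilon.
\end{equation}
Then
\begin{equation*}
\HH\bigl(P_t(f,g)\cap K\bigr)\geq\frac c\delta\left(\frac t\delta+\Lambda^{-1/d}\right)^{d-1}.
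\end{equation*}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:grid} with $\psi\equiv\infty$ and $\zeta=\varepsilon/8$. Let $K:=\overline U$, let $M_*$ and $M^*$ be the smallest and the largest of the $M_i$, and take $L:=1+\Lambda/M_*$. On $U$ we have $(L-1)m\geq\Lambda$, so by \eqref{eq:shell} the large bracket in \eqref{eq:grid} is at least $\varepsilon/2$. Since $L\leq(1+1/M_*)\Lambda$, inequality \eqref{eq:kappa} gives
\begin{equation*}
\delta M^*\,\HH(P_t\cap K)\geq\frac\varepsilon2\,\max\left\{\frac t\delta,\;(1+1/M_*)^{-1/d}\Lambda^{-1/d}\right\}^{d-1},
\end{equation*}
from which the claim follows.
\end{proof}

The choice $\Lambda=1+\|f_j\|_\infty$, with $\varepsilon/2$ in place of $\varepsilon$, gives \eqref{eq:intro_rate}. The following consequences involve no condition on the shells.

\begin{corollary}\label{cor:rates}
Suppose that $d_{TV}(F_j,G)\geq\varepsilon>0$ for all $j$ and that $d_w(F_j,G)\leq\delta_j\to0$. In each of the following cases, there are a compact set $K$ and $c>0$ such that the stated bound holds for all large $j$.
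\begin{enumerate}
\item[(a)] If $(f_j)$ is uniformly integrable, in the sense that $\sup_j\int(f_j-\Lambda)_+\,dx\to0$ as $\Lambda\to\infty$, then $\HH(P_0(f_j,g)\cap K)\geq c/\delta_j$.
\item[(b)] If $q\in(1,\infty]$ has conjugate exponent $q'$ and each $f_j$ belongs to $L^q$, then
\begin{equation*}
\HH\bigl(P_0(f_j,g)\cap K\bigr)\geq c\,\delta_j^{-1}\,(1+\|f_j\|_q)^{-q'(d-1)/d}.
\end{equation*}
\item[(c)] If the TV-sets are closed, then for any $\tau_j\in(0,\delta_j]$ there are $t_j\in(0,\tau_j)$ with
\begin{equation*}
\HH\bigl(P_{t_j}(f_j,g)\cap K\bigr)\geq c\,\tau_j^{d-1}/\delta_j^{d}.
\end{equation*}
\end{enumerate}
\end{corollary}

\begin{proof}
We use Theorem~\ref{thm:localized} with $\varepsilon/2$ in place of $\varepsilon$. For (a), take $t=0$ and a large fixed $\Lambda$. For (b), take $t=0$ and $\Lambda=(2/\varepsilon)^{q'-1}(1+\|f_j\|_q)^{q'}$. Then $\int(f_j-\Lambda)_+\,dx$ vanishes if $q=\infty$, and is at most $\|f_j\|_q^q\Lambda^{1-q}\leq\varepsilon/2$ otherwise.

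For (c), let $r:=\tau_j/2$. If $G(S_r)\leq\varepsilon/2$, take $t_j=r$ and $\Lambda=\infty$. If not, then in the notation of the previous proof,
\begin{equation*}
M^*\lambda_d(S_r\cap K)\geq\int_{S_r}m\,dx\geq G(S_r)-\zeta\geq\varepsilon/4.
\end{equation*}
By \eqref{eq:coarea}, some $t_j\in(0,r)$ satisfies $\HH(P_{t_j}\cap K)\geq\varepsilon/(4M^*r)$, and $1/r\geq\tau_j^{d-1}/\delta_j^d$.
\end{proof}

With $\tau_j=\delta_j$, part (c) returns Theorems 1 and 2 of \cite{bariletto2026}, whose averaging argument we used in the last step. For $d\geq2$, it shows that divergence occurs below any prescribed level $\tau_j$ with $\tau_j/\delta_j^{d/(d-1)}\to\infty$. Part (b) shows that it occurs at level zero when $\|f_j\|_\infty=o(\delta_j^{-d/(d-1)})$. Both thresholds are optimal, as we show in Section~\ref{sec:example}.

\subsection{Further bounds at level zero}\label{subsec:zero}

When $d=1$ we have $\kappa_\infty(0)=1$, so Theorem~\ref{thm:sequence} controls the boundary with no assumption on $f_j$. When $d\geq2$ we have $\kappa_\infty(0)=0$. An unconditional bound is still available if total variation is replaced by the quantity
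\begin{equation*}
I_d(F,G):=d\int\bigl(f^{1/d}g^{1-1/d}-g\bigr)_+\,dx,
\end{equation*}
which gives little weight to tall and narrow peaks of $f$.

\begin{theorem}\label{thm:divergence}
Let $d\geq2$, let $\delta_j>0$ satisfy $d_w(F_j,G)\leq\delta_j\to0$, and let $\psi$ be as in Theorem~\ref{thm:sequence}. Then
\begin{equation*}
\liminf_{j\to\infty}\left(\delta_j\int_{P_0(f_j,g)}\psi\,d\HH-I_d(F_j,G)\right)\geq0.
\end{equation*}
\end{theorem}

\begin{proof}
Fix $\zeta\in(0,1)$, take $m$ from Lemma~\ref{lem:grid}, and let $j$ be large. Put $e:=(f_j-g)_+$ and $J(v):=d\int(v^{1-1/d}(v+e)^{1/d}-v)\,dx$, so that $J(g)=I_d(F_j,G)$. Adding the inequalities \eqref{eq:local_zero} over the cubes, and using H\"older's inequality for sums together with \eqref{eq:grid_loss}, we get
\begin{equation*}
\delta_j\int_{P_0(f_j,g)}\psi\,d\HH\geq J(m)-d\,(1+\zeta)^{1-1/d}(3\zeta)^{1/d}.
\end{equation*}
Powers with exponent in $(0,1)$ are subadditive, so H\"older's inequality also gives
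\begin{align*}
\frac{|J(m)-J(g)|}d&\leq\int\Bigl(|m-g|^{1-1/d}(m+e)^{1/d}+g^{1-1/d}|m-g|^{1/d}+|m-g|\Bigr)\,dx\\
&\leq\zeta^{1-1/d}(2+\zeta)^{1/d}+\zeta^{1/d}+\zeta.
\end{align*}
These errors do not depend on $j$, and they vanish as $\zeta\to0$.
\end{proof}

Since Proposition~\ref{prop:local} holds for any coupling, it also applies to Wasserstein distances.

\begin{corollary}\label{cor:wasserstein}
Let $F\neq G$ be concentrated on an open convex set $D\subseteq\RR^d$, and suppose that $f-g\leq a$ and $g\leq b$, where $a,b\in(0,\infty)$. Then, for all $p\in[1,\infty]$,
\begin{equation*}
W_p(F,G)\,\HH\bigl(P_0(f,g)\cap D\bigr)\geq\frac{d\bigl((1+a/b)^{1/d}-1\bigr)}{a\,(p+1)^{1/p}}\,d_{TV}(F,G)^{1+1/p},
\end{equation*}
where $(p+1)^{1/p}$ is read as $1$ if $p=\infty$.
\end{corollary}

\begin{proof}
Let $\varepsilon:=d_{TV}(F,G)$, $L:=1+a/b$ and $k:=b\,\HH(P_0\cap D)/\kappa_L(0)$. We may assume that $k<\infty$. Let $\gamma$ be any coupling. Applying \eqref{eq:local}, with $t=0$ and $M=b$, to bounded open convex sets that increase to $D$, we find that
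\begin{equation*}
\gamma\{|x-y|>\delta\}\geq\varepsilon-k\delta\qquad\text{for all }\delta>0.
\end{equation*}
Hence $k>0$ and $W_\infty(F,G)\geq\varepsilon/k$. For $p<\infty$,
\begin{equation*}
\int|x-y|^p\,d\gamma\geq\int_0^{\varepsilon/k}p\,\delta^{p-1}(\varepsilon-k\delta)\,d\delta=\frac{\varepsilon^{p+1}}{(p+1)k^p}.
\end{equation*}
Substituting the value of $k$ gives the claim.
\end{proof}

To compare with \eqref{eq:CF}, let $h\neq0$ be bounded and integrable on $D$ with zero mean, and suppose that $a:=\|h_+\|_\infty\geq b:=\|h_-\|_\infty$. Applying the corollary to the normalizations of $h_+$ and $h_-$ gives
\begin{equation}\label{eq:asymmetric}
\begin{split}
W_1(h_+,h_-)\,\Per(\{h>0\};D)&\geq d\bigl((1+a/b)^{1/d}-1\bigr)\,\frac{\|h\|_1^2}{8\|h\|_\infty}\\
&\geq\frac{\log2}8\,\frac{\|h\|_1^2}{a^{1-1/d}\,b^{1/d}}.
\end{split}
\end{equation}
The last step uses that $(1+r)^{1/d}-r^{1/d}$ is non-increasing in $r=b/a\leq1$, and that $d(2^{1/d}-1)\geq\log2$. The first bound in \eqref{eq:asymmetric} gives no gain over \eqref{eq:CF} when $a=b$. It is stronger whenever $a\geq2b$, by a factor that diverges with $a/b$.

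The power of $a/b$ is optimal. Indeed, let $h=a$ on $B(0,1)$ and $h=-b$ on $B(0,R)\setminus B(0,1)$, where $R:=(1+a/b)^{1/d}\leq(2a/b)^{1/d}$. Then $W_1(h_+,h_-)\leq R\|h\|_1$, and the perimeter equals $d\|h\|_1/(2a)$.

\section{Illustrative examples}\label{sec:example}

Our first example shows that the constants are best possible. Let $\Delta_d$ be the supremum of the volume fractions covered by periodic packings of equal balls in $\RR^d$. For instance, $\Delta_1=1$ and $\Delta_2=\pi/\sqrt{12}$.

\begin{proposition}\label{prop:balls}
Let $g$ be a continuous probability density, or let $g=1_{(0,1)^d}$. Let $L\in(1,\infty]$ and $0<\varepsilon<(1-1/L)\Delta_d$. There are probability densities $f_j$, with $f_j\leq Lg$ if $L<\infty$, closed TV-sets $A_j$, and numbers $\delta_j\geq d_w(F_j,G)$, such that
\begin{equation*}
\delta_j\to0,\qquad d_w(F_j,G)/\delta_j\to1,\qquad d_{TV}(F_j,G)\to\varepsilon.
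\end{equation*}
Moreover, whenever $t_j\in[0,\delta_j)$ and $t_j/\delta_j\to s\in[0,1)$,
\begin{equation*}
\lim_{j\to\infty}\delta_j\int_{P_{t_j}(f_j,g)}g\,d\HH=\kappa_L(s)\lim_{j\to\infty}\Bigl(d_{TV}(F_j,G)-G\bigl(S_{t_j}(f_j,g)\bigr)\Bigr),
\end{equation*}
and the last limit is positive. For $d\geq2$, the same sequence gives equality in Theorem~\ref{thm:divergence} with $\psi=g$.
\end{proposition}

\begin{proof}
Let $\ell:=L^{-1/d}$ and $\sigma:=\varepsilon/(1-\ell^d)$. Choose a periodic packing of open unit balls with volume fraction $\Delta>\sigma$, and a closed cube $W$, on which $g$ is continuous, with $G(W)=\sigma/\Delta$. Scale the packing by $1/j$, and keep the balls $B$ that lie in $W$ and satisfy $m_B:=\inf_Bg>0$. By periodicity and the uniform continuity of $g$ on $W$,
\begin{equation*}
\sigma_j:=\sum_Bm_B\lambda_d(B)\to\Delta\,G(W)=\sigma.
\end{equation*}
Let $\ell_j:=\ell$ if $L<\infty$, and $\ell_j:=1/(j+1)$ otherwise. Let $C_B$ be the closed ball of radius $\ell_j/j$ concentric with $B$, and define
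\begin{equation*}
f_j:=g+\sum_Bm_B\bigl(\ell_j^{-d}1_{C_B}-1_B\bigr),\qquad A_j:=\bigcup_BC_B=\{f_j>g\}.
\end{equation*}
This is a probability density with $f_j\leq\ell_j^{-d}g$, and $d_{TV}(F_j,G)=(1-\ell_j^d)\sigma_j\to\varepsilon$. Contracting the mass $m_B1_B$ onto $C_B$, for each $B$, turns $G$ into $F_j$ and moves no point farther than $\delta_j:=(1-\ell_j)/j$. Hence $d_w(F_j,G)\leq\delta_j$.

Let $\rho_j:=\ell_j+jt_j$. Then $\rho_j<1$ and $\rho_j\to\rho=\ell+s(1-\ell)$. The passing set $P_{t_j}(f_j,g)$ consists of one sphere of radius $\rho_j/j$ in each ball $B$, and this sphere has area $jd\rho_j^{d-1}\lambda_d(B)$. Uniform continuity now gives
\begin{gather*}
\delta_j\int_{P_{t_j}(f_j,g)}g\,d\HH\to d\,(1-\ell)\rho^{d-1}\sigma,\\
d_{TV}(F_j,G)-G\bigl(S_{t_j}(f_j,g)\bigr)\to(1-\ell^d)\sigma-(\rho^d-\ell^d)\sigma=(1-\rho^d)\sigma.
\end{gather*}
The ratio of the two limits is $\kappa_L(s)$.

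Suppose that $d_w(F_j,G)<s\delta_j$ along a subsequence, for some $s\in(0,1)$. The definition of $d_w$ would give $d_{TV}(F_j,G)-G(S_{s\delta_j})\leq s\delta_j$, which contradicts the positivity of the second limit. Thus $d_w(F_j,G)/\delta_j\to1$.

Finally, $f_j\geq\ell_j^{-d}m_B$ and $g\geq m_B$ on $C_B$, so that
\begin{equation*}
I_d(F_j,G)\geq d\sum_B\int_{C_B}\bigl(\ell_j^{-1}m_B-g\bigr)\,dx\to d\,(1-\ell)\ell^{d-1}\sigma.
\end{equation*}
This is the first limit above with $t_j=0$, and equality in Theorem~\ref{thm:divergence} follows.
\end{proof}

Thus Theorem~\ref{thm:sequence} is sharp for every continuous $g$, and a single sequence is extremal at all levels at once. The choice $g=1_{(0,1)^d}$ and $M=1$ shows that the constant in Theorem~\ref{thm:main} is also best possible.

Our second example shows that the rates of Section~\ref{subsec:compact} are optimal. It is not subject to the packing restriction on $\varepsilon$. Let $g:=1_{(0,1)^d}$, divide the unit cube into $j^d$ equal cubic cells, and choose any $\ell_j\in(0,1)$. Let $A_j$ be the union of the closed cubes of side $\ell_j/j$ concentric with the cells, and define
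\begin{equation*}
f_j:=\Lambda_j1_{A_j},\qquad\Lambda_j:=\ell_j^{-d}.
\end{equation*}

\begin{proposition}\label{prop:cubes}
For this sequence, $d_{TV}(F_j,G)=1-\ell_j^d$, $\delta_j:=d_w(F_j,G)\leq\sqrt d/j$, and $\|f_j\|_q^{q'}=\Lambda_j$ for all $q\in(1,\infty]$. For all $t\geq0$,
\begin{equation*}
\HH\bigl(P_t(f_j,g)\bigr)\leq2dj\,(\ell_j+2jt)^{d-1}\leq\frac{C_d}{\delta_j}\left(\frac t{\delta_j}+\Lambda_j^{-1/d}\right)^{d-1},
\end{equation*}
where $C_d$ depends only on $d$.
\end{proposition}

\begin{proof}
The total variation distance and the norms are computed from $\lambda_d(A_j)=\ell_j^d$. The measures $F_j$ and $G$ give the same mass to each cell, so they can be coupled within cells, and $\delta_j\leq\sqrt d/j$. The set $P_t(f_j,g)$ is covered by the boundaries of the $t$-enlargements of the $j^d$ small cubes. Each enlargement is a convex subset of a cube of side $\ell_j/j+2t$, so its surface area is at most $2d(\ell_j/j+2t)^{d-1}$. This proves the first inequality, and the second follows from $j\leq\sqrt d/\delta_j$.
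\end{proof}

The upper bound matches Theorem~\ref{thm:localized}. If $\limsup_j\ell_j<1$, then comparing it at $t=0$ with Corollary~\ref{cor:rates}(b) shows that $\delta_j$ is of exact order $1/j$. Three choices are instructive when $d\geq2$ and $j$ is large.

First, let $\ell_j=j^{-2}$. Then $F_j\to G$ weakly and $d_{TV}(F_j,G)\to1$, and yet the area of the boundary of $\{f_j>g\}$ is $2dj^{3-2d}\to0$. The theorem of \cite{bariletto2026} therefore does not extend to level zero without a further hypothesis.

Second, let $\ell_j=j^{-1/(d-1)}$. Then $\|f_j\|_\infty$ is of exact order $\delta_j^{-d/(d-1)}$, and $\HH(P_t(f_j,g))\leq2d\cdot3^{d-1}$ for all $t\leq j^{-d/(d-1)}$. Neither of the thresholds stated after Corollary~\ref{cor:rates} can be improved.

Third, let $\ell_j=1/2$ and $t_j=\sqrt d/j$. Then $A_j^{t_j}$ contains the unit cube, so only the $O(j^{d-1})$ small cubes near its boundary contribute to $P_{t_j}(f_j,g)$, and the measure of this set stays bounded. Applying Theorem~\ref{thm:localized} with $\delta=2t_j$ and $\Lambda=2^d$, we see that the shell term in \eqref{eq:shell} cannot be omitted.

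\section{Conclusion}\label{sec:conclusion}

Under weak convergence without total variation convergence, we have bounded from below every passing set, at a level below the L\'evy--Prokhorov scale, whose shell has not yet absorbed the discrepancy. The bound has the optimal order in the L\'evy--Prokhorov distance, the level and the height of the densities. For $d\geq2$ it separates oscillation, which is visible on the boundary of $\{f_j>g\}$, from strong concentration, which may be visible only at positive levels. Under a bound $L$ on the likelihood ratio, the best constant is that of a dilating ball.

Two questions remain open. We have not determined the smallest possible value of the left-hand side of \eqref{eq:intro_constant} when $d\geq2$ and $\varepsilon>(1-1/L)\Delta_d$. In that range the balls of Proposition~\ref{prop:balls} no longer fit, and the answer may depend on how space can be partitioned into nearly round cells. It would also be of interest to know whether, for $d\geq2$, every nearly extremal sequence must resemble a packing of balls at the scale $\delta_j$.

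\end{document}
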